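# A Short and Tight Analysis of Regret Approximations for Online Reservation Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the suboptimality approximation that Van Hentenryck, Bent, Mercier, and Vergados designed for multi-knapsack problems without overbooking. Starting from an optimal solution, their algorithm REGRET-SWAP moves one request to a prescribed bin and repairs the solution with at most three one-dimensional knapsacks. Their main theorem states that the result is within a constant factor of the best solution that makes this allocation. The paper gives a short proof of the theorem, for the same algorithm, with the constant 2. The proof replaces a decomposition into eleven sets by the study of a single request. The same method gives the factor 2 for swapping a request out of a bin and the factor 3 for swapping in a request that fits in at least two bins. All three factors are tight for these algorithms.

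## 1 Introduction

A reservation system must commit resources to each request before it knows the requests that follow. When future demand can be sampled, the possible commitments can be compared on sampled scenarios, but there is rarely time to optimize every scenario once per commitment. The regret algorithm [2] optimizes each scenario once and estimates the alternatives by repairing the optimal solution. Such repairs are studied in [1] under the name of sub-optimality approximations.

This paper is concerned with the repairs proposed for multi-knapsack problems by Van Hentenryck, Bent, Mercier, and Vergados [7], following the conference paper [8]. Their main theorem [7, Theorem 3] asserts that REGRET-SWAP is a constant-factor approximation. Its proof divides the target solution into eleven sets and bounds each of them separately. Eight of the sets are treated twice, depending on which of two bins has more room, and one needs further subcases. The constant is left unspecified, although the individual bounds add up to 13. We know of no other proof of the theorem.

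The proof given here has two steps. The first shows that the repair loses at most the reward of one request $g$ with respect to the *unconstrained* optimum. This settles the theorem unless $g$ is worth more than the whole repaired solution. The second shows that such a request cannot belong to the target solution, so that exchanging it for the contents of one bin gives the missing bound. The outcome is the factor 2, which is exact. The method also gives exact factors for the two companion results [7, Theorems 4 and 5], whose proofs are omitted in [7].

Some ingredients come from earlier work. Isolating an item that makes a knapsack overflow is the classical split-item argument [5, 6]. The treatment of the ninth set in [7] already isolates one request of a bin, and observes that it is absent from the target solution if it fits nowhere. Filling bins one at a time with a knapsack algorithm is analyzed in [3, 4], where a knapsack is solved for every bin. The simplification here comes from splitting the contents of the two affected bins *together* and comparing with the unconstrained optimum. As a result, the proof never has to trace how requests move from one optimal solution to the other. It uses no result from the literature.

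Section 2 specifies the problem. Section 3 presents the algorithms and their guarantees, and Section 4 gives instances showing that the guarantees are tight.

## 2 The Reservation Problem

### 2.1 The Offline Problem

An instance has bins $1..n$ with capacities $C_b \geq 0$ and a finite set $R$ of requests. Request $r$ has a size $c_r \geq 0$ and a reward $w_r \geq 0$. For $S \subseteq R$, the total size and total reward are written $c(S)$ and $w(S)$. A *solution* $\sigma$ gives the bins pairwise disjoint sets $bin(b,\sigma) \subseteq R$ with $c(bin(b,\sigma)) \leq C_b$. As in the theorems of [7], overbooking is not allowed.

We write $bin(a..b,\sigma)$ for the requests in bins $a..b$, $U(\sigma)$ for the rejected requests, and $w(\sigma)$ for the total reward of the allocated requests. The set $knapsack(S,C)$ is a subset of $S$ of maximum reward among those of size at most $C$. Ties are broken arbitrarily.

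### 2.2 The Suboptimality Problem

The input consists of an optimal solution $\sigma^*$, a request $i$, and a decision about $i$ that differs from the one made by $\sigma^*$. The decision is either to reject $i$ or to place it in a given bin of capacity at least $c_i$. Let $\sigma^s$ be a best solution that obeys the decision, and let $\sigma^a$ be the solution returned by the repair algorithm. The algorithm is a *$\rho$-approximation* if, on every input,

$$w(\sigma^s) \leq \rho\, w(\sigma^a).$$

Throughout the paper, $W$ abbreviates $w(\sigma^a)$. Note that $w(\sigma^s) \leq w(\sigma^*)$.

In the online setting, $C_b$ is the capacity left by earlier decisions. Counting the rewards of those decisions adds the same nonnegative amount to $w(\sigma^s)$ and $W$, which preserves the guarantee.

## 3 The Suboptimality Approximation

This section analyzes the three algorithms of [7]. Each starts from $\sigma^a = \sigma^*$ and changes only the bins it mentions. All three proofs end with the following exchange.

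**Lemma 1.** *If $\sigma^s$ rejects a request $g \in bin(1,\sigma^*)$, then*

$$w(\sigma^s) \leq \big(w(\sigma^*) - w_g\big) + w(bin(1,\sigma^s)).$$

*Proof.* In $\sigma^s$, replace the contents of bin 1 by $g$ alone. The result is a solution, so its reward $w(\sigma^s) - w(bin(1,\sigma^s)) + w_g$ is at most $w(\sigma^*)$. $\square$

### Swapping a Request Between Two Bins

Number the bins so that $i$ is in bin 2 in $\sigma^*$ and must move to bin 1. The larger and the smaller of the two capacities left after this move are

$$M = \max(C_1 - c_i,\, C_2), \qquad m = \min(C_1 - c_i,\, C_2).$$

Figure 1 restates the algorithm of [7, Figure 7] in this notation. It refills the two bins, beginning with the one that has more room. If a valuable request of bin 1 is now too large for both, it is offered to the largest other bin. Lines 5–8 are skipped when $n = 2$.

> REGRET-SWAP$(i,1,2)$
>
> 1. $A \leftarrow (bin(1..2,\sigma^*) \cup U(\sigma^*)) \setminus \{i\}$;
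> 2. $T \leftarrow knapsack(A,M)$; $\;T' \leftarrow knapsack(A \setminus T, m)$;
> 3. **if** $C_1 - c_i \geq C_2$ **then** give $T \cup \{i\}$ to bin 1 and $T'$ to bin 2;
> 4. **else** give $T' \cup \{i\}$ to bin 1 and $T$ to bin 2;
> 5. $e \leftarrow$ a largest request $r \in bin(1,\sigma^*) \setminus (T \cup T')$ with $c_r > M$;
> 6. **if** $e$ exists and $w_e > \max(w(bin(1,\sigma^a)), w(bin(2,\sigma^a)))$ **then**
> 7. $\quad j \leftarrow$ a bin of largest capacity in $3..n$;
> 8. $\quad bin(j,\sigma^a) \leftarrow knapsack(bin(j,\sigma^*) \cup \{e\}, C_j)$;

Figure 1: Moving Request $i$ from Bin 2 to Bin 1.

**Theorem 1.** *Algorithm* REGRET-SWAP *is a 2-approximation.*

*Proof.* Let $P = bin(1..2,\sigma^*) \setminus \{i\}$ and $Q = bin(3..n,\sigma^*)$. Then $P \subseteq A$ and $c(P) \leq C_1 + C_2 - c_i = M + m$. Since line 8 cannot lower the reward of bin $j$,

$$w_i + w(T) + w(T') + w(Q) \leq W. \tag{1}$$

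*The loss is at most one reward.* Choose an inclusion-maximal set $X$ such that

$$P \cap T \subseteq X \subseteq P \quad\text{and}\quad c(X) \leq M.$$

Such a set exists because $c(T) \leq M$, and the optimality of $T$ gives $w(X) \leq w(T)$. If $X = P$, then $w(\sigma^*) \leq W$ by (1) and we are done.

Otherwise, pick $g \in P \setminus X$ and let $Y = P \setminus (X \cup \{g\})$. By maximality, $c(X) + c_g > M$, and hence $c(Y) < m$. As $Y \subseteq A \setminus T$, the optimality of $T'$ gives $w(Y) \leq w(T')$. By (1),

$$w(\sigma^*) - w_g = w_i + w(X) + w(Y) + w(Q) \leq W. \tag{2}$$

This proves the theorem if $w_g \leq W$.

*If $w_g > W$, then $\sigma^s$ rejects $g$.* Since $w_g > w(T)$, we have $c_g > M$. Thus $g$ fits neither in bin 2 nor beside $i$ in bin 1, and it lies in $bin(1,\sigma^*) \setminus (T \cup T')$. It is the only request of $P$ larger than $M$, because $c(P) \leq 2M$. So, if there are other bins, line 5 selects $e = g$, the test in line 6 succeeds, and line 8 offers $g$ to the largest of them. It does not fit there either, since otherwise $W \geq w_g$. No bin of $\sigma^s$ can therefore hold $g$.

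Finally, bin 1 of $\sigma^s$ consists of $i$, a subset of $A$ of size at most $M$, and a subset of $Q$. Its reward is thus at most $w_i + w(T) + w(Q) \leq W$. Lemma 1 and (2) give $w(\sigma^s) \leq 2W$. $\square$

### Swapping a Request Out of a Bin

Here $i$ is in bin 1 in $\sigma^*$ and must be rejected. The algorithm [7, Figure 8] refills that bin, as shown in Figure 2.

> REGRET-SWAP-OUT$(i,1)$
>
> 1. $A \leftarrow (bin(1,\sigma^*) \cup U(\sigma^*)) \setminus \{i\}$;
> 2. $T \leftarrow knapsack(A,C_1)$; give $T$ to bin 1;

Figure 2: Removing Request $i$ from Bin 1.

**Theorem 2.** *Algorithm* REGRET-SWAP-OUT *is a 2-approximation.*

*Proof.* Let $Q = bin(2..n,\sigma^*)$, so that $W = w(T) + w(Q)$. Both $bin(1,\sigma^*) \setminus \{i\}$ and $bin(1,\sigma^s) \setminus Q$ are subsets of $A$ of size at most $C_1$, so each has reward at most $w(T)$. Hence $w(\sigma^*) - w_i \leq W$ and $w(bin(1,\sigma^s)) \leq W$. Apply Lemma 1 with $g = i$. $\square$

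### Swapping a Request Into a Bin

Here $\sigma^*$ rejects $i$, which must be placed in bin 1. The algorithm [7, Figure 9], restated in Figure 3, refills bin 1 around $i$. If the displaced requests are worth more than the new contents of the bin, they are offered to the largest other bin.

> REGRET-SWAP-IN$(i,1)$
>
> 1. $A \leftarrow bin(1,\sigma^*) \cup U(\sigma^*)$;
> 2. $T \leftarrow knapsack(A, C_1 - c_i)$; give $T \cup \{i\}$ to bin 1;
> 3. $L \leftarrow bin(1,\sigma^*) \setminus T$; $\;j \leftarrow$ a bin of largest capacity in $2..n$;
> 4. **if** $w(L) > w(bin(1,\sigma^a))$ **then**
> 5. $\quad bin(j,\sigma^a) \leftarrow knapsack(bin(j,\sigma^*) \cup L, C_j)$;

Figure 3: Inserting Request $i$ into Bin 1.

As in [7], line 1 leaves $i$ in $A$. The proof is also valid if it is removed.

**Theorem 3.** *If $i$ fits in bin 1 and in at least one other bin, algorithm* REGRET-SWAP-IN *is a 3-approximation.*

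*Proof.* Let $P = bin(1,\sigma^*)$ and $Q = bin(2..n,\sigma^*)$. We have $c_i \leq C_j$ and $w(T \cup \{i\}) + w(Q) \leq W$. Moreover,

$$w(S) \leq W \quad \text{for every } S \subseteq L \text{ with } c(S) \leq C_j. \tag{3}$$

Indeed, either the test in line 4 fails and $w(L) \leq W$, or $S$ is a candidate in line 5.

Choose an inclusion-maximal $X$ with $P \cap T \subseteq X \subseteq P$ and $c(X) \leq C_1 - c_i$. Then $w(X) \leq w(T)$, and $X = P$ would give $w(\sigma^*) \leq W$. Otherwise, pick $g \in P \setminus X$ and let $Y = P \setminus (X \cup \{g\})$. We have $Y \cup \{g\} \subseteq L$ and, by maximality, $c(Y) < c_i \leq C_j$. By (3),

$$w(\sigma^*) = w(X) + w(Q) + w(Y) + w_g \leq 2W + w_g,$$

which proves the theorem if $w_g \leq W$.

If $w_g > W$, then $c_g > C_1 - c_i$ by the optimality of $T$, and $c_g > C_j$ by (3). Hence $\sigma^s$ rejects $g$. Since $c_g > C_j \geq c_i$, the set $P \setminus \{g\}$ has size less than $C_1 - c_i$, so

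$$w(\sigma^*) - w_g \leq w(T) + w(Q) \leq W.$$

Finally, $w(bin(1,\sigma^s)) \leq w_i + w(T) + w(Q) \leq 2W$, and Lemma 1 gives $w(\sigma^s) \leq 3W$. $\square$

## 4 The Quality of the Bounds

This section shows that no analysis of these algorithms can give smaller factors. Requests are written as pairs (size, reward), and $0 < \varepsilon < 1$.

**Proposition 1.** *None of the factors in Theorems 1, 2, and 3 can be decreased.*

*Proof.* For REGRET-SWAP, take capacities $(2,1,2)$ and requests

$$i = (1,\varepsilon), \qquad g = (2,1), \qquad q = (1,1).$$

Let $\sigma^*$ place $g, i, q$ in bins $1, 2, 3$. It is optimal because it allocates every request. The algorithm finds $T = T' = \emptyset$ and keeps one of $g$ and $q$ in bin 3, so $W = 1 + \varepsilon$. Placing $i, q, g$ in bins $1, 2, 3$ earns $2 + \varepsilon$. The ratio tends to 2 as $\varepsilon \to 0$.

For REGRET-SWAP-OUT, take capacities $(1,2)$ and requests

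$$i = (1,1), \qquad q = (1,1), \qquad u = (2,1).$$

Let $\sigma^*$ place $i, q$ in bins $1, 2$. It is optimal because the three requests do not fit together. The algorithm leaves bin 1 empty, so $W = 1$. Placing $q, u$ in bins $1, 2$ earns 2.

For REGRET-SWAP-IN, take capacities $(6,4,3)$ and requests

$$i = (4,\varepsilon), \quad g = (3,1), \quad y = (3,1), \quad q = (2,1), \quad z = (3,\varepsilon).$$

Request $i$ fits in bins 1 and 2. Let $\sigma^*$ give $\{g,y\}, \{q\}, \{z\}$ to bins $1, 2, 3$. The total size is 15 and the total capacity is 13, so every solution rejects some request. As $\sigma^*$ rejects only a request of smallest reward, it is optimal. The algorithm places $i$ alone in bin 1, keeps one of $g, y, q$ in bin 2, and leaves $z$ in bin 3, so $W = 1 + 2\varepsilon$. Giving $\{i,q\}, \{g\}, \{y\}$ to the three bins earns $3 + \varepsilon$. The ratio tends to 3 as $\varepsilon \to 0$. $\square$

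## 5 Conclusion

This paper gave a short proof of the constant-factor guarantee of [7] for multi-knapsack problems without overbooking. One split shows that REGRET-SWAP loses at most the reward of a single request, and one exchange covers the case where that request fits nowhere. With no change to the algorithms or their hypotheses, the argument determines their worst-case ratios: 2 for moving a request, 2 for removing it, and 3 for inserting a request that fits in at least two bins.
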